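# METROPOLIZED ADAPTIVE MOMENT ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adam and sign descent take bounded, scale-invariant steps and forget old gradients, but skewed gradient noise can drive them uphill. AMSGrad and Game restore convergence with a running maximum that never forgets, using three and two buffers respectively. We show that one buffer suffices and that none of these properties has to be given up. The new method, *Metropolized adaptive moment estimation* (Mame), stores one past gradient per coordinate, overwrites it by a Metropolis test, and moves by its sign. It has no decay rates, and its stationary mean update is exactly $\mathbb E g/\mathbb E|g|$. We classify a natural family of one-buffer rules with bounded steps: every unbiased member is a reversible sampler for a $q$th moment with $q\ge1$. For smooth nonconvex optimization we prove a bound that needs no moment of the noise beyond the first. It yields convergence under arbitrary integrable additive noise, and noise-adaptive rates under generalized smoothness. Finally, no convergent method with bounded steps forgets a gradient spike faster than Mame by more than a constant factor.

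## 1 INTRODUCTION

Adaptive gradient methods such as AdaGrad (Duchi et al. (2011)) and Adam (Kingma & Ba (2015)) divide each gradient coordinate by an estimate of its size. Three features make Adam easy to use. Its updates do not depend on the scale of the gradients, they are bounded, and the effect of a very large gradient wears off. Sign descent (Bernstein et al. (2018)) has the same features.

Both methods can fail on linear losses (Reddi et al. (2018); Karimireddy et al. (2019)). A rare large gradient is scaled down more than frequent small ones, so the mean update can have the wrong sign. The standard remedies each give something up.

- AMSGrad (Reddi et al. (2018)) and PAdam (Chen & Gu (2018)) keep a running maximum and never forget. If the maximum decays geometrically, the failure returns (Zhang et al. (2026)).
- Decay rates can be pushed towards one, depending on the horizon or the problem (Cutkosky & Mehta (2020); Défossez et al. (2022); Zhang et al. (2022)).
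- AdaShift (Zhou et al. (2019)) and ADOPT (Taniguchi et al. (2024)) normalize by earlier gradients only, and lose the uniform bound on the update.
- Error feedback (Karimireddy et al. (2019); Elesedy & Hutter (2023)) carries the discarded part of the gradient forward, but is not scale invariant.

Memory is a second concern. *Generalized adaptive moment estimation* (Game (2018)) reduces the three buffers of AMSGrad to two and replaces the second moment by a $q$th moment. Its authors found empirically that $q=1$ works well. Their work raises the questions of how little state a convergent adaptive method needs, and whether any principle singles out a moment.

Table 1: Comparison of adaptive methods with fixed decay rates. Recovery refers to a spike $M$ times larger than the other gradients (Section 5).

| Method | Buffers | Bounded update | Recovery time | Correct under skewed noise |
|---|---|---|---|---|
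| Sign descent | 0 | yes | $1$ | no |
| Adam | 2 | yes | $O(\log M)$ | no |
| ADOPT | 2 | no | $O(\log M)$ | yes |
| AMSGrad | 3 | yes | $\infty$ | yes |
| Game, $pq=1$ | 2 | yes | $\infty$ | yes |
| **Mame** | **1** | **yes** | $\Theta(M)$, optimal for bounded updates | **yes** |

This paper answers these questions with three results. First, we introduce Mame and show that its form is forced among rules that store one past gradient (Theorem 1). Second, we prove that it converges on smooth nonconvex problems with one sample per step, without bounded gradients, symmetric noise or finite variance (Theorem 2). To our knowledge, no earlier scale-invariant method with one buffer combines convergence, bounded steps and forgetting. Third, we show that its recovery time is optimal, and that it can be polynomially faster than AMSGrad, PAdam and Game (Section 5).

Several ingredients come from outside optimization. The buffer is an independence sampler (Hastings (1970)), whose explicit spectral structure (Liu (1996)) suggested our potential function. Size-biased sampling is a classical way to remove the bias of a ratio estimator (Lahiri (1951)). Averaging signs along a Metropolis chain appears in Lyne et al. (2015), and motion by persistent signs in the Zig-Zag sampler (Bierkens et al. (2019)). Poisson equations are standard in stochastic approximation (Benveniste et al. (1990)). The difficulty here is that the buffer has no uniform mixing time and its target moves with the iterate.

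## 2 PROBLEM SETUP

We consider

$$\min_{\boldsymbol x\in\mathbb R^d} f(\boldsymbol x)=\mathbb E_\xi[f(\boldsymbol x;\xi)],\tag{1}$$

where $f$ is differentiable and $\Delta f=f(\boldsymbol x_1)-\inf f<\infty$. At iteration $t$ we observe $\boldsymbol g_t=\boldsymbol g(\boldsymbol x_t;\xi_t)$. The $\xi_t$ are i.i.d., and $\boldsymbol g(\boldsymbol x;\xi)$ is integrable with mean $\nabla f(\boldsymbol x)$.

Vectors are divided into blocks indexed by $i$. We write $|\cdot|$ for the Euclidean norm of a block, $\|\boldsymbol x\|_1=\sum_i|x_i|$ and $\|\boldsymbol x\|_\infty=\max_i|x_i|$. By default each block is one coordinate. Larger blocks give layerwise or global normalization.

For a fixed $\epsilon\ge0$ and a block $s$, put

$$w(s)=|s|+\epsilon,\qquad \bar s=s/w(s),\qquad c_i(\boldsymbol x)=\mathbb E\,w(g_i(\boldsymbol x;\xi)),$$

with the convention $0/0=0$. The main case is $\epsilon=0$, where $\bar s$ is the sign of $s$ and $c_i$ is the first moment of the gradient magnitude.

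## 3 METROPOLIZED ADAPTIVE MOMENT ESTIMATION (MAME)

Game moves along $\boldsymbol m_t/\hat{\boldsymbol v}_t^{\,p}$, where

$$\boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\boldsymbol g_t,\qquad \hat{\boldsymbol v}_t=\max\big(\hat{\boldsymbol v}_{t-1},\ \beta_2\hat{\boldsymbol v}_{t-1}+(1-\beta_2)|\boldsymbol g_t|^q\big).$$

Two observations lead to Mame. When $\beta_2=0$, the second buffer records a single past gradient and discards its sign. Also, a large gradient can receive its proper weight through the number of steps for which it is used, so the steps need not be large. We therefore keep the sign, drop $\boldsymbol m_t$, and randomize the comparison.

> **Alg. 1: Mame.** Input: $\boldsymbol x_1$ and $\alpha>0$. Set $\boldsymbol s_0=0$. For $t=1,\dots,T$:
>
> 1. Observe $\boldsymbol g_t$ and draw an independent $U_t$, uniform on $(0,1)$.
> 2. For each $i$, set $s_{t,i}=g_{t,i}$ if $w(g_{t,i})\ge U_t\,w(s_{t-1,i})$. Otherwise set $s_{t,i}=s_{t-1,i}$.
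> 3. For each $i$, set $x_{t+1,i}=x_{t,i}-\alpha\,\bar s_{t,i}$.

Every block moves by at most $\alpha$. For $\epsilon=0$, multiplying a gradient block by a positive constant leaves the iterates unchanged.

Suppose that the gradients of a block are i.i.d. with law $\nu$, and let $c=\mathbb Ew(g)>0$. The expression $w(s)\min\{1,w(g)/w(s)\}$ is symmetric in $s$ and $g$. Hence $\pi(ds)=w(s)\nu(ds)/c$ is stationary for the buffer, and

$$\mathbb E_\pi[\bar s]=\frac{\mathbb Eg}{\mathbb E|g|+\epsilon}.\tag{2}$$

Thus the law of one buffer carries both the mean gradient and its first absolute moment. Neither is estimated, and their ratio is exact.

## 4 CONVERGENCE ANALYSIS FOR MAME

We begin with linear losses, the convex problems on which Adam fails. We then turn to nonconvex objectives, where the gradient law changes at every step.

### 4.1 ANALYSIS FOR LINEAR LOSSES

Consider one coordinate. A *selection rule* holds a past gradient $s\ne0$. On receiving $g\neq 0$, it makes an update with conditional mean $u(s,g)$ and overwrites $s$ by $g$ with probability $A(g/s)$. We require $A:\mathbb R\setminus\{0\}\to(0,1]$ to be continuous and to have a positive limit as $|r|\to\infty$. So any stored value can be forgotten, and very large gradients are not ignored.

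For $\gamma\in(0,1]$, the rule is *$\gamma$-bounded* if

$$u(s,s)=s|s|^{-\gamma},\qquad |u(s,g)|=O\big(\max\{|s|,|g|\}^{1-\gamma}\big).$$

The exponent $\gamma$ corresponds to $pq$ in Game. The case $\gamma=1$ means bounded updates, and includes sign descent and Mame with $\epsilon=0$.

For i.i.d. gradients with a finitely supported law $\nu$ on $\mathbb R\setminus\{0\}$, the buffer has a unique stationary law $\pi$. The *drift* is $F(\nu)=\sum_{s,g}\pi(s)\nu(g)u(s,g)$. The rule is *unbiased* if $F(\nu)=0$ whenever $\mathbb Eg=0$. This is necessary for convergence. If it fails, a small change in the probabilities makes $F(\nu)$ and $\mathbb Eg$ opposite in sign, and the method ascends a linear loss.

**Theorem 1** (classification). *A $\gamma$-bounded selection rule is unbiased if and only if there is $q\ge\gamma$ such that, for all nonzero $r,s,g$,*

$$A(r)=|r|^qA(1/r),\qquad |s|^qu(s,g)+|g|^qu(g,s)=g|s|^{q-\gamma}+s|g|^{q-\gamma}.\tag{3}$$

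*Every $q\ge\gamma$ occurs, and the drift is*

$$F(\nu)=\mathbb Eg\cdot\frac{\mathbb E|g|^{q-\gamma}}{\mathbb E|g|^{q}}.\tag{4}$$

*Proof.* See Appendix A. □

**Remark 1.** The hypotheses mention no moments, yet a $q$th moment is forced. By log-convexity of moments, $|F(\nu)|$ is nonincreasing in $q$. Among unbiased rules with $\gamma=1$, Mame therefore has the largest drift for every gradient law simultaneously. The limit $q\to\infty$ gives $\mathbb Eg/\max|g|$, the drift of a running maximum.

### 4.2 ANALYSIS FOR SMOOTH NONCONVEX OPTIMIZATION

**Assumption 1** (smoothness in mean). *There are $L_i,K\ge0$ such that, whenever $\|\boldsymbol y-\boldsymbol x\|_\infty\le\alpha$,*

$$\mathbb E|g_i(\boldsymbol y;\xi)-g_i(\boldsymbol x;\xi)|\le\big(L_i+K\,\mathbb E|g_i(\boldsymbol x;\xi)|\big)\|\boldsymbol y-\boldsymbol x\|_\infty.\tag{5}$$

Write $L=\sum_iL_i$. The case $K=0$ covers finite sums of losses with Lipschitz gradients, and a smooth $f$ with any integrable noise that is additive and independent of $\boldsymbol x$. It is stronger than smoothness of $f$ alone. The case $K>0$ allows curvature to grow with the gradient, as in Zhang et al. (2020).

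The analysis rests on two lemmas about a single block. For an integrable random vector $g$, define

$$\mu=\mathbb Eg,\qquad c=\mathbb Ew(g),\qquad a(r)=\mathbb E\min\{r,w(g)\},\qquad \tau(r)=r/a(r).$$

Under a fixed gradient law, $\tau(r)$ is the mean time for which the buffer keeps a value of weight $r$.

**Lemma 1.** *There is a function $W_g$, depending only on the law of $g$, with the following properties. Here $s$ is arbitrary, $r=w(s)$, and $s'$ results from one buffer update starting at $s$.*

1. $\langle\mu,\bar s\rangle+\mathbb E[W_g(s')-W_g(s)]\ge|\mu|^2/(2c)$.
2. *$W_g(0)\ge0$ and $|W_g(s)|\le16r$. If $a(r)>0$, then also $|W_g(s)|\le2|\mu|\tau(r)$.*
3. *If $a(r)>0$ and $\mathbb E|\tilde g-g|\le D\le a(r)/2$, then $|W_{\tilde g}(s)-W_g(s)|\le408\,D\,\tau(r)$.*

*Proof.* See Appendix B. □

**Lemma 2.** *Let $c>0$, $\eta\ge0$ and $w=w(g)$. Then*

$$\mathbb E\min\{w,\eta\,\tau(w)^2\}\le12\,\mathbb E\min\{w,\eta w^2/c^2\}.$$

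*Proof.* See Appendix C. □

Along the iterates, put $\mu_{t,i}=\nabla_if(\boldsymbol x_t)$, $c_{t,i}=c_i(\boldsymbol x_t)$ and

$$\omega_t=\frac{(T+1-t)_+}{T},\qquad \delta_{t,i}=\alpha(L_i+Kc_{t,i}),\qquad \eta_{t,i}=\omega_t\delta_{t,i}+\frac{|\mu_{t,i}|}{T}.$$

The output $\boldsymbol x_{out}$ is $\boldsymbol x_t$ with probability proportional to $\omega_t$.

**Theorem 2** (nonconvex). *Under Assumption 1, for every $\epsilon\ge0$ and $T\ge1$, Mame satisfies*

$$\sum_{t=1}^T\omega_t\sum_i\mathbb E\frac{|\mu_{t,i}|^2}{c_{t,i}}\le\frac{2\Delta f}{\alpha}+\sum_{t=1}^T\sum_i\mathbb E\left[\eta_{t,i}+C\min\Big\{w(g_{t,i}),\ \eta_{t,i}\frac{w(g_{t,i})^2}{c_{t,i}^2}\Big\}\right],\tag{6}$$

*where $C=4\cdot10^4$.*

*Proof.* See Appendix D. □

The left side is the progress that the exact drift (2) would make. The minimum on the right charges a moderate gradient quadratically and a very large one only linearly. This is why a first moment is enough.

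**Corollary 1** (integrable noise). *Let $K=0$, and let the noise $g_i(\boldsymbol x;\xi)-\nabla_if(\boldsymbol x)$ be uniformly integrable over $\boldsymbol x$ and $i$. If $\alpha\to0$ and $\alpha T\to\infty$, then $\mathbb E\|\nabla f(\boldsymbol x_{out})\|_1\to0$. This holds for every fixed $\epsilon\ge0$.*

**Corollary 2** (rates). *Let Assumption 1 hold. Suppose that, for some $\kappa,\rho\ge1$ and $\sigma\ge0$ and all $\boldsymbol x,i$,*

$$\mathbb E\,w(g_i(\boldsymbol x;\xi))^2\le\kappa\,c_i(\boldsymbol x)^2,\qquad \sum_ic_i(\boldsymbol x)\le\sigma+\rho\|\nabla f(\boldsymbol x)\|_1.\tag{7}$$

*Define*

$$B_1=\frac{4\Delta f}{\alpha T}+4C\kappa\Big(\alpha L+\frac{\|\nabla f(\boldsymbol x_1)\|_1}{T}\Big),\qquad B_2=4C\kappa\alpha K.$$

*If $8\rho^2B_2\le1$, then*

$$\mathbb E\|\nabla f(\boldsymbol x_{out})\|_1\le\sqrt{2\sigma B_1}+2\sigma\sqrt{B_2}+4\rho B_1.\tag{8}$$

*Proof of both corollaries.* See Appendix E. □

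The single choice $\alpha=T^{-1/2}$ thus gives the rate $O(T^{-1/4})$, improving to $O(T^{-1/2})$ when $\sigma=0$. These are the usual exponents for adaptive methods. Here they are obtained without a running maximum or a decay rate tied to the horizon. With tuned $\alpha$, the leading term in the number of steps for accuracy $\theta$ is $O(\kappa\sigma^2\Delta f(L+K\sigma)\theta^{-4})$, with no explicit dimension factor.

For $\epsilon=0$, the first condition in (7) restricts the shape of the noise and not its size. Coordinatewise Gaussian noise of any $\boldsymbol x$-dependent variance has $\kappa\le3$. Condition (7) also follows from an affine variance bound $\sigma_0^2+\sigma_1^2|\nabla_if|^2$ on each block, with $\kappa=1+\sigma_1^2+\sigma_0^2/\epsilon^2$. There one may take $\epsilon=0$ if $\sigma_0=0$.

**Remark 2** (no mantissa is needed). Suppose that blocks are coordinates. Round each gradient entry $y$ without bias to one of the two neighbouring signed powers of two, and call the result $Q(y)$, with $Q(0)=0$. With a shared uniform seed, $Q$ can be taken nondecreasing. Therefore

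$$\mathbb E|Q(y)-Q(y')|=|y-y'|,\qquad \mathbb E|Q(y)|=|y|,\qquad \mathbb EQ(y)^2\le\tfrac98y^2.$$

The rounded oracle satisfies Assumption 1 with the same constants and has the same $c_i$. Theorem 2 applies to it, and Corollary 2 holds with $9\kappa/8$ in place of $\kappa$. The whole optimizer state is then one sign and one exponent per parameter.

## 5 RESPONSE TO GRADIENT SPIKES

We report no experiments. Instead we compare the methods analytically in one dimension, with $\epsilon=0$.

Consider any method, with any amount of state, that moves by $-\alpha_tu_t$ with deterministic $\alpha_t>0$ and $|u_t|\le1$. Let $M\ge1$ and $\lambda\in(0,1]$. The method *recovers from $M$ in $R$ steps at speed $\lambda$* if $\mathbb Eu_t\ge\lambda$ for every gradient sequence in $\{1,-M\}^t$ that ends with $R$ ones.

**Proposition 1.** *If a method recovers in $R<\lambda(M+1)/4$ steps, there is a stochastic linear loss whose expectation it increases at every step $t\ge R$. Mame recovers in $\lceil M\ln4\rceil$ steps at speed $1/2$.*

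*Proof.* See Appendix F. □

The proof uses the example of Reddi et al. (2018), and it quantifies the long-term memory they called for. Logarithmic recovery time, as in Adam, is too short. Linear recovery time is necessary, and Mame shows that it is sufficient.

Never recovering also has a cost. The next construction adapts those of Zhang et al. (2020) and Crawshaw & Liu (2025).

**Proposition 2.** *Fix $\beta_1,\beta_2\in[0,1)$ and $p,q>0$. For every large $G$ and every constant step size, there is a noiseless objective with*

$$|f''|\le1+|f'|\ \text{a.e.},\qquad |f'(x_1)|=G,\qquad \Delta f\le3G,$$

*on which Game has $|f'(x_t)|\ge1$ for the first $\Omega(G^2/\log G)$ steps. The same holds for AMSGrad and PAdam. On every such objective, Mame with a universal step size achieves $\mathbb E|f'(x_{out})|\le1/2$ in $O(G)$ steps.*

*Proof.* See Appendix F. □

## 6 CONCLUSIONS AND FUTURE WORKS

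Replacing a running maximum by a Metropolis test removes the bias of sign descent exactly. The resulting method needs one buffer, takes bounded scale-invariant steps, forgets at the optimal rate, and converges under integrable noise. Among selection rules, unbiasedness forces a $q$th moment, and with bounded updates the first moment gives the largest drift.

The results have limits. Theorem 1 does not cover buffers that average gradients. Theorem 2 uses independent samples and a gradient law that varies continuously with the iterate, so it is not an adversarial regret bound. Its constant has not been optimized. The performance of Mame on neural networks remains to be tested.

# APPENDIX

## A PROOF OF THEOREM 1

Assume (3). Detailed balance gives $\pi(s)=|s|^q\nu(s)/\mathbb E|g|^q$. Symmetrizing the sum that defines $F$ gives (4), so the rule is unbiased. For any $q\ge\gamma$, a $\gamma$-bounded rule satisfying (3) is

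$$A(r)=\min\{1,|r|^q\},\qquad u(s,g)=\frac{g|s|^{q-\gamma}+s|g|^{q-\gamma}}{|s|^q+|g|^q}.$$

Conversely, suppose that the rule is unbiased. Write $A_{xy}=A(y/x)$, $A_\infty=\lim_{|r|\to\infty}A(r)$ and $e_{xy}=u(x,y)-y|x|^{-\gamma}$. Note that $e_{xx}=0$.

**Three-point laws.** Take distinct nonzero $x,y,z$, not all of the same sign. On this support the stationary weight of $x$ is proportional to $\nu_x\ell_x$, where

$$\ell_x=\nu_xA_{yx}A_{zx}+\nu_yA_{zy}A_{yx}+\nu_zA_{yz}A_{zx},$$

and likewise for $y$ and $z$. This can be checked from the balance equations. If $\nu$ has mean zero, the term subtracted from $u$ contributes nothing to the drift. Hence the homogeneous cubic

$$P(\nu)=\sum_{j,k\in\{x,y,z\}}\nu_j\ell_j\nu_ke_{jk}$$

vanishes at all points of the plane $x\nu_x+y\nu_y+z\nu_z=0$ with positive coordinates. These points form a nonempty relatively open set, so $P$ vanishes on the whole plane.

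**Antisymmetry.** Evaluating at $\nu=(y,-x,0)$ gives

$$(yA_{zx}-xA_{zy})(A_{yx}e_{xy}+A_{xy}e_{yx})=0.$$

Fix $x\ne y$ and let $z\to0$ with an admissible sign. The first factor tends to $A_\infty(y-x)\ne0$. Thus $\phi_{xy}=e_{xy}/A_{xy}$ satisfies $\phi_{xy}=-\phi_{yx}$.

**Reversibility.** Put $\Gamma=A_{xy}A_{yz}A_{zx}-A_{yx}A_{xz}A_{zy}$. Then $\ell_xA_{xy}-\ell_yA_{yx}=\nu_z\Gamma$, and the same holds after cyclic permutation. Therefore

$$P(\nu)=\nu_x\nu_y\nu_z\,\Gamma\,(\phi_{xy}+\phi_{yz}+\phi_{zx}).$$

For every admissible triple, one of the last two factors must vanish. By $\gamma$-boundedness, as $|z|\to\infty$,

$$\frac{\phi_{xy}+\phi_{yz}+\phi_{zx}}{z}\longrightarrow\frac{|x|^{-\gamma}-|y|^{-\gamma}}{A_\infty}.$$

If $|x|\ne|y|$, it follows that $\Gamma=0$ for all admissible $z$ of large magnitude. With $h(r)=A(r)/A(1/r)$, this reads $h(y/x)=h(z/x)/h(z/y)$.

Given $x_1,x_2,x_3$ with distinct magnitudes, choose one large $z$ whose sign is opposite to their majority sign. It is admissible for all three pairs, so

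$$h(x_2/x_1)\,h(x_3/x_2)=h(x_3/x_1).$$

By continuity, $h$ is multiplicative on $\mathbb R\setminus\{0\}$. Being positive and continuous, it equals $|r|^q$ for some real $q$. This is the first identity in (3). Antisymmetry of $\phi$ now reads $|x|^qe_{xy}+|y|^qe_{yx}=0$, which is the second.

Finally, set $s=1$ and let $g\to0$ in (3). The left side is $O(1+|g|^q)$ and the right side is $g+|g|^{q-\gamma}$. This forces $q\ge\gamma$. □

## B PROOF OF LEMMA 1

If $\mu=0$, take $W_g=0$. Otherwise let $m=|\mu|\le c$, and abbreviate $w=w(g)$. The function $a$ is concave and nondecreasing, with $a(0)=0$ and $a(\infty)=c$. So $\tau$ is nondecreasing. For almost every $y>0$,

$$a'(y)=\Pr(w>y),\qquad \tau'(y)=\frac{\mathbb E[w\mathbf 1\{w\le y\}]}{a(y)^2}.\tag{9}$$

Define

$$\chi(b)=\min\{1,(8b/m-1)_+\},\qquad \psi(s)=\chi\big(a(w(s))\big)\big(m\,w(s)+\langle\mu,s\rangle\big),$$

$$J(z,r)=\int_{\min\{z,r\}}^r\frac{dy}{a(y)^2},\qquad W_g(s)=\frac{\psi(s)}{a(r)}-\mathbb E\big[\psi(g)J(w,r)\big],$$

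where $r=w(s)$ and $0\cdot\infty=0$. We have $0\le\psi(s)\le2mr$, and $\psi(s)=0$ unless $a(r)>m/8$.

**Part 2.** By (9) and Tonelli's theorem,

$$\mathbb E[wJ(w,r)]\le\tau(r).\tag{10}$$

Both terms of $W_g(s)$ therefore lie in $[0,2m\tau(r)]$. Both vanish unless $a(r)>m/8$, and in that case $2m\tau(r)\le16r$. At $s=0$ the second term vanishes, because $w\ge\epsilon=w(0)$. This proves part 2.

**Part 1.** For a function $h$, let $\mathcal Lh(s)=\mathbb E[\min\{1,w/r\}(h(g)-h(s))]$, where the minimum is read as $1$ if $r=0$. This is the expected change of $h$ in one buffer update. For $z,r>0$, (9) gives

$$\begin{aligned}\mathcal L\big[J(z,w(\cdot))\big](s)&=\int_{\max\{z,r\}}^\infty\frac{a'(y)}{a(y)^2}\,dy-\frac1r\int_{\min\{z,r\}}^r\tau'(y)\,dy\\&=\frac{\min\{1,z/r\}}{a(z)}-\frac1c.\end{aligned}$$

For $r=0$ the second integral is absent and the result is the same. Since the replacement probability is $a(r)/r$ for $r>0$, we also have

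$$\mathcal L\Big[\frac{\psi}{a(w(\cdot))}\Big](s)=\mathbb E\Big[\min\{1,w/r\}\frac{\psi(g)}{a(w)}\Big]-\frac{\psi(s)}r.$$

Subtracting yields the Poisson equation

$$\mathcal LW_g(s)=\frac{\mathbb E\psi(g)}c-\frac{\psi(s)}r.\tag{11}$$

Choose $r_1$ with $a(r_1)=m/4$. The cutoff equals one for $w\ge r_1$, and $\mathbb E[w\mathbf 1\{w<r_1\}]\le m/4$. Hence

$$\mathbb E\psi(g)\ge mc+m^2-2m\cdot\frac m4=mc+\frac{m^2}2.$$

Also $\psi(s)/r\le m+\langle\mu,\bar s\rangle$. Substituting both bounds in (11) proves part 1.

**Part 3.** Interpolate by $g^\theta=g+\theta(\tilde g-g)$ for $\theta\in[0,1]$, and put $Z=|\tilde g-g|$. Until the last paragraph, all quantities refer to $g^\theta$, dots denote derivatives in $\theta$, and $\tau=\tau(r)$.

On compact intervals where $m>0$, the first term of $W$ and the integrand of the second are Lipschitz in $\theta$ with integrable constants. We may thus differentiate almost everywhere, including under the expectation. We have $|\dot\mu|,|\dot m|,|\dot a(y)|\le D$ and $|\dot w|\le Z$.

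The cutoff varies only where $m/8\le a(w)\le m/4$. Concavity bounds the slope of $a$ at $w$ by $a(w)/w$. It follows that

$$\Big|\frac{d}{d\theta}\chi(a(w))\Big|\le\frac{10D}m+\frac{2Z}w,\qquad \Big|\frac d{d\theta}\psi(g^\theta)\Big|\le(22Dw+6mZ)\,\mathbf 1\{a(w)\ge m/8\}.$$

For the fixed argument $s$, the same calculation gives $|\dot\psi(s)|\le22Dr$. Using $m/a(r)\le8$ where $\psi(s)\neq0$, the first term of $W$ has derivative at most $(22+16)D\tau$ in absolute value.

In the second term only $w\le r$ with $a(w)\ge m/8$ matters. For $y\in[w,r]$ we then have $a(y)\ge\max\{m/8,y/\tau\}$, so $J(w,r)\le16\tau/m$. There are three contributions.

- The derivative of $\psi$ contributes at most $(22+96)D\tau$, by (10) and the bound on $J$.
- The lower limit of $J$ contributes at most $16D\tau$, since $\psi(g^\theta)/a(w)^2\le16\tau$.
- The integrand of $J$ contributes at most $(16D/m)\,\mathbb E[\psi J]\le32D\tau$.

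Altogether $|\dot W|\le204D\tau$.

Since $D\le a(r)/2$ at $\theta=0$, the value of $\tau(r)$ along the path is at most twice its initial value. The mean is affine in $\theta$, so it vanishes either identically or at no more than one point. At such a point $W$ is continuous by part 2. Integrating over $[0,1]$ proves part 3. □

## C PROOF OF LEMMA 2

Let $\mathcal E=\mathbb E\min\{w,\eta w^2/c^2\}$, and choose $r_0$ with $a(r_0)=c/2$. On $\{w\ge r_0\}$ we have $\tau(w)\le2w/c$, so this event contributes at most $4\mathcal E$.

Let $S(z)=\Pr(w\ge z)$. Since $a(z)\ge zS(z)$,

$$\Pr(\tau(w)>y)\le\Pr(S(w)<1/y)\le1/y.$$

Consequently $\mathbb E[\tau(w)^2\mathbf 1\{w<r_0\}]\le2\tau(r_0)=4r_0/c$. Also $\mathbb E[w\mathbf 1\{w<r_0\}]\le c/2$. The event $\{w<r_0\}$ thus contributes at most $\min\{c/2,4\eta r_0/c\}$.

On the other hand, $\mathbb E[w\mathbf 1\{w\ge r_0\}]\ge c/2$, so

$$\mathcal E\ge\frac c2\min\{1,\eta r_0/c^2\}.$$

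The second contribution is therefore at most $8\mathcal E$. □

## D PROOF OF THEOREM 2

For the analysis, let the algorithm continue beyond time $T$. Let $\mathcal F_t$ be generated by $(\xi_j,U_j)_{j\le t}$. Fix a block and suppress its index. Let $W_t$, $a_t$ and $\tau_t$ refer to the gradient law at $\boldsymbol x_t$, which is determined by $\mathcal F_{t-1}$. Put $V_t=\omega_tW_t$ and $V_\infty=0$. Assumption 1 bounds $c_t$ deterministically for $t\le T$, so Lemma 1(2) makes the expectations below finite.

**Step 1: grouping by stored gradient.** Lemma 1(1) gives

$$\frac12\sum_{t=1}^T\omega_t\mathbb E\frac{|\mu_t|^2}{c_t}\le\sum_{t=1}^T\omega_t\mathbb E\langle\mu_t,\bar s_{t-1}\rangle+\mathbb E\sum_{t=1}^T\big[V_t(s_t)-V_t(s_{t-1})\big].\tag{12}$$

For every $j\le T$, whether or not $g_j$ is stored, define

$$N_j=\inf\{n\ge1:w(g_{j+n})\ge U_{j+n}w(g_j)\},\qquad X_j=V_j(g_j)-V_{j+N_j}(g_j).$$

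If $g_j$ is stored, it is overwritten at time $j+N_j$. The first gradient is always stored, and only replacement times contribute to the last sum in (12). Since $V_t=0$ for $t>T$,

$$\sum_{t=1}^T\big[V_t(s_t)-V_t(s_{t-1})\big]=-V_1(0)+\sum_{j\le T:\ g_j\text{ stored}}X_j\le\sum_{j=1}^T|X_j|.\tag{13}$$

**Step 2: the cost of one gradient.** Condition on $\mathcal F_j$, and put $r=w(g_j)$ and $N=N_j$. Lemma 1(2) gives

$$|X_j|\le32\,\omega_jr.\tag{14}$$

We may assume $r>0$. Then $a=a_j(r)>0$ almost surely. Set $\tau=r/a$ and $H=a/(4\delta_j)$, with $H=\infty$ if $\delta_j=0$. Using a fresh sample $\xi$, let

$$D_n=\mathbb E_\xi|g(\boldsymbol x_{j+n};\xi)-g(\boldsymbol x_j;\xi)|.$$

Assumption 1 gives $D_{n+1}\le D_n+\delta_{j+n}$. If $D_n\le a/2$, then $c_{j+n}\le2c_j$ and hence $\delta_{j+n}\le2\delta_j$. By induction,

$$D_n\le2n\delta_j\le a/2\qquad\text{for all integers }0\le n\le H.$$

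For $1\le n\le H$, the conditional probability of the event defining $N$, given $\mathcal F_{j+n-1}$, is $a_{j+n}(r)/r\ge1/(2\tau)$. Therefore

$$\mathbb E[\min\{N,H\}\mid\mathcal F_j]\le2\tau.\tag{15}$$

If $N\le H$, write

$$X_j=(\omega_j-\omega_{j+N})W_j(g_j)+\omega_{j+N}\big(W_j(g_j)-W_{j+N}(g_j)\big).$$

Parts 2 and 3 of Lemma 1 give

$$|X_j|\le2|\mu_j|\tau N/T+816\,\omega_j\delta_j\tau N\le816\,\eta_j\tau N.$$

If $N>H$, then (14) and $r=4\delta_jH\tau$ give $|X_j|\le128\,\eta_j\tau H$. In both cases $|X_j|\le816\,\eta_j\tau\min\{N,H\}$. Together with (14) and (15), this shows

$$\mathbb E\big[|X_j|\,\big|\,\mathcal F_j\big]\le1632\min\{r,\eta_j\tau_j(r)^2\}.$$

Averaging over $g_j$ and applying Lemma 2,

$$\mathbb E|X_j|\le19584\,\mathbb E\min\{w(g_j),\eta_jw(g_j)^2/c_j^2\}.\tag{16}$$

**Step 3: descent.** Restore the block index and put $\boldsymbol x_0=\boldsymbol x_1$. Then $x_{t-1,i}=x_{t,i}+\alpha\bar s_{t-1,i}$ for all $t\ge1$. Integrating the gradient from $\boldsymbol x_t$ to $\boldsymbol x_{t-1}$ and using (5) gives

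$$\sum_i\langle\mu_{t,i},\bar s_{t-1,i}\rangle\le\frac{f(\boldsymbol x_{t-1})-f(\boldsymbol x_t)}\alpha+\frac12\sum_i\delta_{t,i}.$$

Moreover,

$$\sum_{t=1}^T\omega_t\big(f(\boldsymbol x_{t-1})-f(\boldsymbol x_t)\big)=f(\boldsymbol x_1)-\frac1T\sum_{t=1}^Tf(\boldsymbol x_t)\le\Delta f.$$

Sum (12) over the blocks and insert these two bounds, (13) and (16). Since $\omega_t\delta_{t,i}\le\eta_{t,i}$ and $2\cdot19584\le C$, we obtain (6). □

## E PROOFS OF COROLLARIES 1 AND 2

Define

$$Y=\mathbb E\sum_i\frac{|\nabla_if(\boldsymbol x_{out})|^2}{c_i(\boldsymbol x_{out})},\qquad S=\mathbb E\sum_ic_i(\boldsymbol x_{out}),\qquad G=\mathbb E\|\nabla f(\boldsymbol x_{out})\|_1.$$

The left side of (6) equals $Y(T+1)/2$. The Cauchy–Schwarz inequality gives $G^2\le YS$.

**Corollary 1.** Let $\zeta$ denote the noise in a block, and set

$$\Lambda(M)=\sup_{\boldsymbol x,i}\mathbb E[|\zeta|\mathbf 1\{|\zeta|>M\}].$$

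By hypothesis $\Lambda(M)\to0$ as $M\to\infty$. Since $K=0$,

$$\eta_{t,i}\le\bar\eta:=2\alpha L+\|\nabla f(\boldsymbol x_1)\|_1/T\longrightarrow0.$$

Fix $b,M>0$. If $c\le b$, then $\mathbb E\min\{w,\bar\eta w^2/c^2\}\le b$. If $c>b$, use $w\le c+|\zeta|$. On $\{|\zeta|\le\max\{M,c\}\}$ this gives $w/c\le2+M/b$, and on the complement it gives $w\le2|\zeta|$. Uniformly in $\boldsymbol x$ and $i$, therefore,

$$\mathbb E\min\{w,\bar\eta w^2/c^2\}\le b+\bar\eta(2+M/b)^2+2\Lambda(M).$$

Insert this in (6) and take the limit in $\alpha$ and $T$. Then let $M\to\infty$ and $b\to0$. This shows $Y\to0$. Uniform integrability also gives $S\le G+O(1)$, so $G^2\le YS$ implies $G\to0$. □

**Corollary 2.** By (7), each expectation on the right of (6) is at most $2C\kappa\,\mathbb E\eta_{t,i}$. Since $|\mu_{t,i}|\le|\mu_{1,i}|+\sum_{j<t}\delta_{j,i}$,

$$\sum_{t=1}^T\eta_{t,i}\le|\mu_{1,i}|+2\sum_{t=1}^T\omega_t\delta_{t,i}.$$

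Dividing (6) by $(T+1)/2$ gives $Y\le B_1+B_2S$. Hence $G^2\le B_1S+B_2S^2$, where $S\le\sigma+\rho G$.

If $\rho G\le\sigma$, then $G^2\le2\sigma B_1+4\sigma^2B_2$. Otherwise $G^2\le2\rho B_1G+G^2/2$, so $G\le4\rho B_1$. Both cases imply (8). □

## F PROOFS OF PROPOSITIONS 1 AND 2

**Proposition 1.** Let the gradient be $-M$ with probability $2/(M+1)$ and $1$ otherwise. Its mean is $-1$. For $t\ge R$, the last $R$ gradients are all ones except with probability at most $2R/(M+1)$. Thus

$$\mathbb Eu_t\ge\lambda-\frac{4R}{M+1}>0,$$

and the step increases the expectation of $f(x)=-x$.

For Mame, each gradient equal to one overwrites a stored $-M$ with probability $1/M$. After $R$ ones, $\mathbb Eu_t\ge1-2(1-1/M)^R$. This is at least $1/2$ when $R\ge M\ln4$. □

**Proposition 2.** By Grönwall's inequality, $|f''|\le1+|f'|$ implies Assumption 1 with $L=K=2$ for $\alpha\le1$. Corollary 2 applies with $\kappa=\rho=1$ and $\sigma=0$. A small universal $\alpha$ and $T=O(G)$ give the claim for Mame.

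For the lower bound, take $x_1=0$, and take $q=2$ for AMSGrad and PAdam, with $p=1/2$ for AMSGrad. Suppose that the first gradient is $G$ and all gradients lie in $[0,G]$. Then $(1-\beta_2)G^q\le\hat v_t\le G^q$. The effective step size $\alpha\hat v_t^{-p}$ lies between $P=\alpha G^{-pq}$ and $P'=(1-\beta_2)^{-p}P$.

Put $\ell=\ln(1+G)$ and $b(x)=((1+G)e^{-|x|}-1)_+$. This function is supported on $[-\ell,\ell]$ and satisfies $b(0)=G$, $|b'|\le1+b$ and $\int b\le2G$.

*Case 1: $(1-\beta_1)PG\ge4\ell$.* Let $x_t$ be the iterates generated by the constant gradient $G$. They decrease by at least $4\ell$ per step. Define

$$f'(x)=\sum_{t\ge1}\big[b(x-x_t)-b(x-x_t+2\ell)\big].$$

The bumps do not overlap and each pair integrates to zero, so $\Delta f\le2G$. Since $f'(x_t)=G$ for every $t$, these are the actual iterates, and the gradient never becomes small.

*Case 2: $(1-\beta_1)PG<4\ell$.* Now $P'=O(\ell/G)$. Define

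$$f'(x)=\max\big\{b(x),\ \min\{1,(x+G+1)_+\}\big\}.$$

Then $\Delta f\le3G$, $f'\ge1$ on $[-G,0]$, and $f'\le1$ to the left of $-\ell$. The iterates are nonincreasing. If they never reach $-\ell$, we are done. Otherwise let $t_0$ be the first time with $x_{t_0}\le-\ell$. Then $x_{t_0}\ge-\ell-P'G$, and $m_t\le1+G\beta_1^{t-t_0+1}$ for $t\ge t_0$. Summing the steps gives

$$x_t\ge-\ell-\frac{P'G}{1-\beta_1}-P't.$$

Hence $x_t\ge-G$ for the first $\Omega(G^2/\ell)$ steps. □
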